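# On the robust slow convergence of self-adaptive stepsizes for split equality problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The norm-free algorithm of Jolaoso, Ogbuisi and Mewomo for split equality inclusions allows any stepsize in an interval computed from the residual. We ask whether some fixed position $\theta$ in this interval beats the worst-case rate, at least for generic data. Let $p\ge2$ and $1/p+1/q=1$. For every admissible $\theta\ne2^{q-1}/q$, we construct linear problems in $\ell_p^3$, with arbitrarily large condition number $\kappa$, on which the unanchored iteration needs order $\kappa^p\log(1/\varepsilon)$ steps from an open set of initial points. This matches the upper bound. The examples tolerate small changes of the spectrum, small arbitrary variations of $\theta$, and small nonincreasing anchoring weights. For $p=2$ they cover the Polyak step and every under-relaxed Cauchy step, whose standard worst-case orbits are unstable. The constants depend only on $p$ and $\theta$, but are not explicit.

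*Keywords:* Split equality problem, self-adaptive stepsize, Polyak step, lower bound, trapping region.
*2020 MSC:* 47J25, 65K10, 65F10, 37G25.

## 1. Introduction

Let $E_1,E_2,E_3$ be $p$-uniformly convex and uniformly smooth Banach spaces, with duality mappings $J_p$ and inverses $J_q$. Let $A:E_1\to E_3$ and $B:E_2\to E_3$ be bounded and linear, and let $T_1,T_2$ be maximal monotone. The split equality variational inclusion problem is
$$0\in T_1x,\qquad 0\in T_2y,\qquad Ax=By.\tag{1.1}$$
We write $z=(x,y)\in E_1\oplus_pE_2$ and $Gz=Ax-By$.

López et al. [7] used a step of Polyak type [10] to avoid operator norms in split feasibility problems. Dong, He and Zhao [3] treated split equality problems. Jolaoso, Ogbuisi and Mewomo [6] proposed an anchored resolvent iteration for (1.1). When $E_1^*$ and $E_2^*$ have the same smoothness constant $C_q$, their stepsizes have the form
$$t_n^{q-1}=\theta_n\frac{\|Gz_n\|^p}{\|G^*J_pGz_n\|^q},\qquad 0<\theta_n<\frac q{C_q}.\tag{1.2}$$
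They report from their experiments that the choice within this range matters little.

There are reasons to expect otherwise. Take $p=2$, $T_1=T_2=0$ and no anchor. The residuals then evolve like the gradients in Cauchy's steepest descent method with relaxation factor $\theta_n$, and $\theta_n=1/2$ is the classical Polyak step. For $\theta=1$ the method zigzags slowly, as Akaike [1] showed, and for $1<\theta<2$ there is an attracting slow orbit; see [4].

Under-relaxed steps behave differently. They are observed to be chaotic and much faster [2, 4]; see also [11] for random relaxation. A slow orbit still exists, but it repels. Recently, He et al. [5] proved that the worst-case rates of the Polyak step are tight, and also that floating-point errors let the method escape their worst-case orbit. Such lower bounds leave open the possibility that a fixed $\theta<1$ accelerates the method for almost all initial points.

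In this paper we exclude that possibility. Put
$$\theta_q=2^{q-1}/q.$$

**Theorem 1.1.** *Let $p\ge2$, $0<\theta<q/C_q$ and $\theta\ne\theta_q$. For every large $\kappa$ there is a problem (1.1) in $\ell_p^3$, with $T_1=T_2=0$ and $\|G\|\|G^{-1}\|=\kappa$, with the following property. From every point of a nonempty open cone, the unanchored iteration with $\theta_n=\theta$ needs $\Theta(\kappa^p\log(1/\varepsilon))$ steps to reduce the error by a factor $\varepsilon\le1/4$. The constants depend only on $p$ and $\theta$.*

Theorem 3.1 gives the robust form, which includes anchoring. The substantial case is $\theta<\theta_q$. For large $p$ this is the entire range (1.2).

We use Akaike's device of following the normalized spectral masses [1, 4]. The idea of obtaining a trapping region from a folded return and strong contraction comes from homoclinic bifurcation theory [9]. The use of Liouville's theorem to exclude an exceptional connection follows an idea of Ushiki [12]. The difficulty here is to realize this mechanism for each prescribed $\theta$, when the only free parameter is one singular value.

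## 2. Preliminaries

All spaces below are finite-dimensional $\ell_p$ spaces, so $(J_pz)_j=|z_j|^{p-2}z_j$. With $T_1=T_2=0$ and anchor $z_1$, the algorithm of [6] is
$$J_pz_{n+1}=\alpha_nJ_pz_1+(1-\alpha_n)(J_pz_n-t_nG^*J_pGz_n),\tag{2.1}$$
with $t_n$ given by the formula in (1.2). We allow $\alpha_n=0$. Our operators $G$ are invertible, so the solution is $0$. (The limit in [6, Theorem 3.1] has to be read as the projection onto the joint solution set.)

**Lemma 2.1** (Xu [13]). *For $1<q\le2$ there is $C_q$ such that, in $\ell_q$,*
$$\|\xi-\omega\|^q\le\|\xi\|^q-q\langle\omega,J_q\xi\rangle+C_q\|\omega\|^q.$$

Taking $\omega=2\xi$ gives $q/C_q\le2^{q-1}$. Taking $\omega=10\xi$ and letting $q\to1$ gives $q/C_q<\theta_q$ for large $p$.

For $0<u\le1$ define
$$\varphi_1(u)=1,\qquad\varphi_{n+1}(u)=\alpha_n+(1-\alpha_n)(1-u)\varphi_n(u).$$
Without anchoring, $\varphi_n(u)=(1-u)^{n-1}$. For nonincreasing weights, induction gives
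$$\varphi_n(u)\ge\frac{\alpha_n}{\alpha_n+u}.\tag{2.2}$$
The following upper bound is standard.

**Lemma 2.2.** *Let $\kappa=\|G\|\|G^{-1}\|$ and $\theta_n=\theta<q/C_q$. With $c=\theta^{p-1}(1-C_q\theta/q)$,*
$$\|z_n\|\le\varphi_n(c\kappa^{-p})^{q-1}\|z_1\|.$$

**Proof.** We have $t_n\ge\theta^{p-1}\|G\|^{-p}$. By Lemma 2.1,
$$\|J_pz_n-t_nG^*J_pGz_n\|^q\le\|z_n\|^p-t_n(q-C_q\theta)\|Gz_n\|^p\le(1-qc\kappa^{-p})\|J_pz_n\|^q.$$
Take $q$th roots and use the triangle inequality in (2.1). □

Let $\Delta$ be the simplex of probability vectors $m=(m_0,m_1,m_2)$, and let $\Delta'=\{m\in\Delta:m_0m_2>0\}$. For $0<\mu<1$, put $\nu=\mu^{q-1}$ and define $f=f_\mu$, with values in $\Delta$, by
$$t^{q-1}=\frac{\theta}{\nu m_1+m_2},\qquad f(m)\propto\big(m_0,\ |1-\mu t|^qm_1,\ |1-t|^qm_2\big).$$
In the coordinates $x=m_2/(m_0+m_1)$ and $b=m_0/(m_0+m_1)$, this reads
$$t^{q-1}=\frac{\theta(1+x)}{x+\nu(1-b)},\quad x'=\frac{x|1-t|^q}{D},\quad b'=\frac bD,\quad D=b+(1-b)|1-\mu t|^q.\tag{2.3}$$

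**Definition 2.3.** A *trap* is a nonempty relatively open set $U\subset\Delta$ such that, for some $N\ge1$, we have $f^i(\overline U)\subset\Delta'$ for $0\le i\le N$ and $f^N(\overline U)\subset U$.

On the line $b=1$, the map (2.3) becomes
$$g(x)=x|1-t|^q,\qquad t=\rho(1+1/x)^{1/(q-1)},\qquad\rho=\theta^{1/(q-1)}.$$
Uniformly for $b\in[0,1]$ and $x$ in compact subsets of $(0,\infty)$,
$$x'=g(x)+O(\nu(1-b))\quad\text{for small }\mu.\tag{2.4}$$
Differentiation gives
$$\frac{xg'(x)}{g(x)}=1-\frac{q(t-\theta t^{2-q})}{(q-1)(t-1)}.\tag{2.5}$$
The point $x_*=\theta/(2^{q-1}-\theta)$, where $t=2$, is fixed by $g$. By (2.5), $|g'(x_*)|<1$ if $\theta_q<\theta<2^{q-1}$, and $g'(x_*)<-1$ if $\theta<\theta_q$. Note that $\theta_q\le1$.

**Lemma 2.4.** *Let $\theta<\theta_q$ and $x_c=\theta/(1-\theta)$. Then $g$ maps each of $(0,x_c)$ and $(x_c,\infty)$ diffeomorphically onto $(0,\infty)$. The respective inverses $g_-$ and $g_+$ are decreasing and increasing. Moreover, $g_+^i(x)\to\infty$ for every $x>0$, and $g_-^i(x_c)\to x_*$.*

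**Proof.** At $x_c$ we have $t=1$. The monotonicity follows from (2.5) and $t^{2-q}\le1+(2-q)(t-1)$. Also $g\to\infty$ at $0$ and at $\infty$, and $g(x)<(1-\rho)^qx$ for $x>x_c$.

The sequence $g_-^{2i}(x_c)$ decreases and is bounded below by $x_*$. If its limit were not $x_*$, then $g$ would have a 2-cycle with steps $1+u$ and $1+1/u$ for some $u>1$. Substituting $x=\theta/(t^{q-1}-\theta)$ gives
$$\theta(u^q-1)=(u-1)(u+1)^{q-1}.$$
Concavity of $s^{q-1}$ gives $u^q-1\le q(u-1)((u+1)/2)^{q-1}$. Hence $\theta\ge\theta_q$, a contradiction. □

**Lemma 2.5** (Poincaré). *Let $F$ be holomorphic near a fixed point $o\in\mathbb C^2$. Suppose $DF(o)$ has an eigenvalue $\Lambda>1$, with eigenvector $v$, and an eigenvalue of modulus less than $1$. Then*
$$\Phi(\sigma)=\lim_{i\to\infty}F^i(o+\Lambda^{-i}\sigma v)$$
*is holomorphic near $0$, with $\Phi'(0)=v$ and $F(\Phi(\sigma))=\Phi(\Lambda\sigma)$. It depends continuously on $F$ and $v$ under locally uniform convergence.*

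**Proof.** In an adapted norm, $\|DF(o)\|=\Lambda$. For small $\sigma$ the orbits involved stay in a neighbourhood where $\|DF\|\le\Lambda^{3/2}$. Consecutive terms then differ by $O(\Lambda^{3i/2-2i}|\sigma|^2)$, uniformly for nearby maps. □

Let $Q_d(\zeta)=d-\zeta^2$, and let $d_0=1.7548\ldots$ be the real root of $d(d-1)^2=1$. Then $0$ has period three under $Q_{d_0}$. Put
$$\Sigma_d(\zeta)=\zeta+Q_d(\zeta)+Q_d^2(\zeta)=2d-d^2+\zeta+(2d-1)\zeta^2-\zeta^4.$$

**Lemma 2.6.**

(i) *On $[-1/5,1/5]$ we have $(Q_{d_0}^3)''>0$, and $Q_{d_0}^3(\pm1/5)>1/5$.*

(ii) *$\Sigma_{d_0}(\zeta)>\Sigma_{d_0}(0)$ for $0<\zeta\le1/5$.*

(iii) *$\partial_dQ_d^3(0)<0$ at $d_0$. If $\zeta(d)$ is the periodic point continuing $0$, then $d\mapsto\Sigma_d(\zeta(d))$ has negative derivative at $d_0$.*

**Proof.** With $v=2d_0\zeta^2-\zeta^4$ we have $Q_{d_0}^3=2\sqrt{d_0}\,v-v^2$. On the interval, $0\le v<0.14$, $v''>6.5$ and $|v'|<1.41$. These bounds give the convexity, and $Q_{d_0}^3(\pm1/5)>0.34$. Part (ii) follows from the formula for $\Sigma_d$. Finally,
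$$\zeta'(d_0)=\partial_dQ_d^3(0)|_{d=d_0}=1-2\sqrt{d_0}(2d_0-1)<0,$$
and the last derivative in (iii) equals $2-2d_0+\zeta'(d_0)$. □

**Lemma 2.7.** *Let $\pi$ be a nonconstant polynomial and $\Lambda>1$. Let $Z_i$, $i\in\mathbb Z/3$, be entire functions with distinct values at $0$ such that*
$$Z_{i+1}(\Lambda c)=\pi(c)-Z_i(c)^2.$$
*Then $Z_0$ is not polynomially bounded on $(0,\infty)$.*

**Proof.** Suppose it is. Then all three functions are. Let $\pi$ have degree $k$ and leading coefficient $\ell$. The equation improves a common bound $O(c^j)$ to $O(c^{\max(j,k)/2})$. Thus $Z_i(c)=O(c^{k/2})$, and $Z_i(s^2)/s^k\to\ell_i$ as $s\to+\infty$, where $\ell_i^2=\ell$.

Using the principal square root, consider
$$(\mathcal TY)_i(s)=\ell_is^k\sqrt{\frac{\pi(s^2)-Y_{i+1}(\sqrt\Lambda\,s)}{\ell s^{2k}}}.$$
For large $R$, this is a contraction of the set of triples with $|Y_i(s)|\le2|\ell_i||s|^k$, in the norm $\max_i\sup_s|Y_i(s)|/|s|^k$. This holds both for continuous functions on $(R,\infty)$ and for holomorphic functions on $|s|>R$.

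By uniqueness on the ray and the identity theorem, the functions $Z_i(s^2)$ form the holomorphic fixed point. Liouville's theorem shows that the $Z_i$ are polynomials.

The nonzero polynomial $V=\prod_i(Z_i-Z_{i+1})$ satisfies
$$V(\Lambda c)=-V(c)\prod_i\big(Z_i(c)+Z_{i+1}(c)\big).$$
Comparing degrees shows that the three sums are constant. Then every $Z_i$ is constant, and so is $\pi$, a contradiction. □

## 3. Main result

**Theorem 3.1.** *Let $p\ge2$, $0<\theta<2^{q-1}$ and $\theta\ne\theta_q$. There are $\mu\in(0,1)$, $\eta>0$, $t^*\in(0,1/\eta)$ and a nonempty relatively open $U\subset\Delta$ with $\overline U\subset\Delta'$, all depending only on $p$ and $\theta$, with the following property.*

*Let $G$ be diagonal with entries $\lambda_j^{1/p}$, where each $\lambda_j$ lies in one of the disjoint intervals*
$$I_0=(0,\eta],\qquad I_1=[\mu-\eta,\mu+\eta],\qquad I_2=[1-\eta,1+\eta].$$
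*Put $m_i(z)=\|Gz\|^{-p}\sum_{\lambda_j\in I_i}\lambda_j|z_j|^p$. Suppose that*

(i) *$m(z_1)\in U$;*

(ii) *$|\theta_n-\theta|\le\eta$ for all $n$;*

(iii) *$\eta\ge\alpha_1\ge\alpha_2\ge\dots\ge0$.*

*Then the iteration (2.1) satisfies, for every $n$,*
$$t_n\le t^*,\qquad |z_{n,j}|\ge\varphi_n(t^*\lambda_j)^{q-1}|z_{1,j}|\quad\text{whenever }\lambda_j\in I_0.\tag{3.1}$$

**Proof.** The proof has seven steps.

**STEP 1: It suffices to find a trap for some $f_\mu$.**

Let $U$ be a trap. By uniform continuity over blocks of $N$ steps, there are $\delta_0>0$ and a compact $\mathcal C\subset\Delta'$ with the following property. Every sequence that starts in $U$ and follows $f$ with errors at most $\delta_0$ stays in $\mathcal C$.

Put $v_n=J_pGz_n$. Then
$$v_{n+1,j}=\alpha_nv_{1,j}+(1-\alpha_n)(1-t_n\lambda_j)v_{n,j},\qquad t_n^{q-1}=\theta_n\frac{\sum_j|v_{n,j}|^q}{\sum_j\lambda_j^{q-1}|v_{n,j}|^q}.$$
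There is $t^*$, independent of small $\eta$, such that $m(z_n)\in\mathcal C$ implies $t_n\le t^*$. Take $\eta<1/t^*$.

Suppose that $m(z_1),\dots,m(z_n)$ follow $f$ with errors at most $\delta_0$. Then $|v_{n,j}|\ge\varphi_n(t^*\lambda_j)|v_{1,j}|$ for $\lambda_j\in I_0$, which is (3.1). Since $m_0$ is bounded below on $\mathcal C$, (2.2) gives
$$\alpha_n\|v_1\|\le C(1+t^*)\eta\|v_n\|.$$
Multiply the three blocks of $v_n$ by $1$, $1-\mu t$ and $1-t$, where $t=t(m(z_n))$. The resulting vector has norm at least $m_0(z_n)^{1/q}\|v_n\|$. It differs from $v_{n+1}$ by $o(1)\|v_n\|$ as $\eta\to0$, uniformly in $n$ and in the dimension. So for small $\eta$ the next error is also at most $\delta_0$, and induction applies.

**STEP 2: The case $\theta>\theta_q$.**

Take $\mu=1/4$. The map (2.3) is analytic near its fixed point $(x_*,1)$, with eigenvalues $g'(x_*)$ and $2^{-q}$. A small ball in an adapted norm, intersected with $\{b\le1\}$, is a trap.

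From now on $\theta<\theta_q$. We shall build a loop that leaves a strongly contracting cycle on $b=0$, passes near $(x_*,1)$, and returns to the cycle.

Fix a compact interval $S\subset(0,x_c)$, centred at $x_*$, on which $g'\le-1-c_0$ for some $c_0>0$. Call $S\times[0,1]$ *the strip*. By (2.4), for small $\mu$ each of its two edges $x\in\partial S$ is mapped strictly beyond the opposite edge. By Lemma 2.4, fix $l\ge1$ with $\xi=g_-^l(x_c)\in\operatorname{int}S$.

**STEP 3: A return map for small $\mu$.**

Write $x=\nu w^q$ and $\tau=\mu t$. When $\mu<\tau<1$, (2.3) gives
$$\tau^{q-1}=\frac{\theta(1+\nu w^q)}{w^q+1-b},\qquad\mu x'=\frac{w^q(\tau-\mu)^q}{b+(1-b)(1-\tau)^q}.$$
As $\mu\to0$, the second expression tends to
$$\mathcal R=\frac{\theta\tau-(1-b)\tau^q}{b+(1-b)(1-\tau)^q},\qquad\text{where }\tau^{q-1}=\frac\theta{w^q+1-b}.$$
At $b=0$, the function $\mathcal R$ vanishes for $\tau=0$ and $\tau=\rho$, and
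$$\partial_\tau\log\mathcal R=\frac{\theta(1+(q-1)\tau)-q\tau^{q-1}}{\tau(1-\tau)(\theta-\tau^{q-1})}.$$
The numerator has negative derivative on $(0,\rho)$. Hence $\mathcal R$ has a nondegenerate maximum at some $\tau_0\in(0,\rho)$, corresponding to some $w_0>0$.

Let $M(b)$ be the local maximum value for small $|b|$. *This analytic function is not constant.* Indeed, if it were a constant $M$, then
$$(1-b)\big[\theta\tau-\tau^q-M(1-\tau)^q\big]+b(\theta\tau-M)$$
would have a local maximum at $(\tau_0,0)$. But its second derivative in $b$ is $0$ and its mixed derivative there is $\theta$, so its Hessian is indefinite.

We now follow the orbit until $x$ is small again. Put $\gamma=(1-\rho)^q$ and $u=1/x$. For small $u$, one step multiplies $b$ by $1+O(\mu)$ and sends $u$ to $\tilde g(u)(1+O(\nu))$, where
$$\tilde g(u)=1/g(1/u)=u/\gamma+O(u^2).$$
By Koenigs' theorem [8, §8], $\mathcal K(s)=\lim_n\tilde g^n(\gamma^ns)=s+O(s^2)$ exists uniformly near $0$. Choose a large $j$ and a small $s_0>0$ with $1/\mathcal K(s_0)=g_+^j(x_c)$.

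In the rest of the proof $n$ is a large auxiliary integer, and
$$\mu=a\gamma^n,\qquad a\text{ near }a_0=s_0M(0),\qquad K=\gamma^{-n/p}.$$
After the first step, $u=\gamma^n(a/\mathcal R+o(1))$. During the next $n$ steps, $|u|$ grows geometrically and stays small. Since $u\tilde g'(u)/\tilde g(u)=1+O(u)$, the relative errors in these steps add up to $O(n\nu)=o(1)$.

After $j$ further steps, $x=g^j(1/\mathcal K(a/\mathcal R))+o(1)$, which is near $x_c$. One more step gives the new coordinate $w'=\nu^{-1/q}(x/D)^{1/q}|1-t|$.

Thus $f^{n+j+2}$ is given by $(w,b)\mapsto(K|H_n|,\,b\Lambda_n)$, where $H_n$ and $\Lambda_n$ are analytic in $(w,b,a)$ and
$$H_n\to H=a^{-1/p}\psi(\mathcal R/a),\qquad\Lambda_n\to\frac1{b+(1-b)(1-\tau)^q}.\tag{3.2}$$
Here $\psi$ is analytic, $\psi(1/s_0)=0$ and $\psi'(1/s_0)>0$. The same estimates hold for complex arguments, so the convergence is uniform on a complex neighbourhood of $(w_0,0,a_0)$.

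Put $P_n=(KH_n,\,b\Lambda_n)$. It agrees with $f^{n+j+2}$ wherever $H_n>0$. Also put $\Lambda=(1-\tau_0)^{-q}>1$.

**STEP 4: A superattracting cycle on $b=0$.**

At $(w_0,0,a_0)$ we have $H=H_w=0$, $H_a<0$ and $H_{ww}=-2\beta<0$. Let $w_n(b,a)$ be the nearby critical point of $H_n$ in $w$, and put $\zeta=\beta K(w-w_n(b,a))$. By Taylor's formula, the first component of $P_n$ becomes
$$\zeta'=\pi_n(b,a)-(1+\epsilon)\zeta^2+O(|b\zeta|).\tag{3.3}$$
Here $\pi_n$ is the value at $\zeta=0$, and $\epsilon\to0$ as $n\to\infty$ and $(w,b,a)\to(w_0,0,a_0)$. Moreover,
$$K^{-2}\pi_n(b,a)\to\beta a^{-1/p}\psi(M(b)/a).\tag{3.4}$$

We may therefore use $d=\pi_n(0,a)\in[1,2]$ as an analytic parameter. Over this range $a\to a_0$, and $a$ varies by only $O(K^{-2})$. On the invariant line $b=0$, the maps $P_n$ converge to $Q_d$ together with all derivatives in $(\zeta,d)$.

Put $F=P_n^3$. By Lemma 2.6(iii), there are $d_n\to d_0$ for which $F$ fixes $\zeta=b=0$. Its derivative along $b=0$ vanishes there. Call the corresponding parameter $\mu_*$.

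At this parameter, Lemma 2.6(i) gives a repelling fixed point $\zeta^+\in(0,1/5)$ of $F|_{b=0}$. It has a second preimage $\zeta^-<0$, and all of $(\zeta^-,\zeta^+)$ is attracted to $0$.

Let $\Lambda_\mu>1$ be the multiplier of $F$ transverse to $b=0$ at the fixed point continuing $0$. For large $n$ we claim:

* **(a)** At $\mu_*$, the transverse multiplier at $\zeta^+$ is smaller than $\Lambda_{\mu_*}$.
* **(b)** The function $r(\mu)=-p\log(1-2\mu)/\log\Lambda_\mu$ is not constant on any neighbourhood of $\mu_*$.

Since $\tau$ decreases with $w$, (3.2) shows that the logarithm of the transverse multiplier at a fixed point $\zeta$ of $F$ is
$$\ell_n-c_nK^{-1}\Sigma_d(\zeta)+o(K^{-1}).$$
The numbers $\ell_n$ and $c_n$ do not depend on $\zeta$ or $d$, and they have positive limits. Lemma 2.6(ii) now gives (a).

By Lemma 2.6(iii), $\log\Lambda_\mu$ varies by at least a constant times $K^{-1}$ on a fixed interval around $d_0$. The relative variation of $\log(1-2\mu)$ there is $O(K^{-2})$. So $r$ is not constant on that interval, and analyticity gives (b).

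Let $\Phi_\mu$ be the unstable curve from Lemma 2.5, normalized so that its $b$-coordinate is $\sigma+O(\sigma^2)$.

**STEP 5: For some arbitrarily large $n$, an image of the unstable curve crosses the strip.**

Take $d=d_n$, and let $k$ be the order of the zero of $M(b)-M(0)$. Write
$$\pi_n(b)=d_n+K^2\sum_{i\ge1}\pi_{n,i}b^i.$$
By (3.4), $|\pi_{n,i}|\le C^i$ and $\pi_{n,k}$ has a nonzero limit. Define $\varepsilon_n>0$ by
$$\max_{1\le i\le k}K^2|\pi_{n,i}|\varepsilon_n^i=1.$$
Then $\varepsilon_n=O(K^{-2/k})$. Put $b=\varepsilon_nc$. Along a subsequence, $P_n$ converges locally uniformly on $\mathbb C^2$ to
$$(\zeta,c)\mapsto(\pi(c)-\zeta^2,\ \Lambda c),$$
where $\pi$ is a nonconstant polynomial with $\pi(0)=d_0$.

By Lemma 2.5 and its functional equation, the unstable curves of the 3-cycle of this limit map are graphs of entire functions $Z_i$. They satisfy the hypotheses of Lemma 2.7.

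Fix a small box $\mathcal N=\{|w-w_0|\le\eta_0,\ 0\le b\le\eta_0\}$. On it, for large $n$, (3.3) gives
$$|\zeta'|\ge\tfrac12\zeta^2-C|\zeta|-C(1+c)^k,\qquad0\le c'\le2\Lambda c.$$
Hence there is $R\ge8$, independent of $n$, such that on $\mathcal N$
$$|\zeta|\ge R(1+c)^k\quad\Longrightarrow\quad|\zeta'|\ge\zeta^2/4\ge R(1+c')^k.\tag{3.5}$$

Lemma 2.7 provides $c_1>0$ with $|Z_0(c_1)|>R(1+c_1)^k$. By Lemma 2.5, the graph of $Z_0$ over $[0,c_1]$ is a limit of arcs of the unstable curves of $F$. For large $n$, the far endpoint of such an arc satisfies the hypothesis of (3.5).

Iterate this arc by $P_n$ until it first fails to lie in $\mathcal N$. Since $|\zeta|=O(K)$ on $\mathcal N$, this takes $O(\log\log K)$ iterations. Throughout them,
$$b\le\varepsilon_n(\log K)^{O(1)}=o(1).$$
The initial endpoint stays on the cycle. We obtain a subarc in $\mathcal N$ that joins $w=w_0+o(1)$ to $|w-w_0|=\eta_0$, with $b=o(1)$ along it.

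Apply $f^{n+j+2}$ once more. The coordinate $x=a^{q-1}|H_n|^q$ then runs from $o(1)$ to at least some $\epsilon_0>0$ that is independent of $n$.

Let $\tilde S\subset(0,\infty)$ be a compact interval containing $S$ in its interior. For a large fixed $i$, Lemma 2.4 gives $g_-(g_+^i(\tilde S))\subset(0,\epsilon_0)$. Select a subarc on which $x$ traverses this interval. By (2.4), its image under $f^{i+1}$ crosses the strip when $n$ is large.

Now **fix $n$**. We have found $0<\sigma_1<\sigma_2$ and an integer $j_1$ such that the arc
$$\Gamma_\mu(\sigma)=f_\mu^{j_1}(\Phi_\mu(\sigma)),\qquad\sigma_1\le\sigma\le\sigma_2,$$
has its endpoints strictly on opposite sides of the strip. At all steps used, $x>0$, $0<b<1$, $t\ne1$ and $\mu t<1$. By increasing $j_1$, we may take $\sigma_2$ as small as we wish. These statements hold at $\mu_*$, and hence on a neighbourhood of $\mu_*$.

**STEP 6: The return from the strip.**

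Let $X$ be the interval of $x$-values corresponding to $[\zeta^-,\zeta^+]$ at $\mu_*$, and let $\bar x\in X$ correspond to $\zeta=0$. Let $L$ be a large integer. Constants in this step are uniform in $L$ and in $\mu$ near $\mu_*$.

Write $(x_i,b_i)=f^i(\Gamma_\mu(\sigma))$, with steps $t_i$, and suppose that $x_0,\dots,x_L\in S$. Each step multiplies $(1-b)/b$ by $(1-\mu t)^q$, so $\sum_{i\le L}(1-b_i)\le C$. By (2.4),
$$(1+c_0)|x_i-x_*|\le|x_{i+1}-x_*|+C(1-b_i).$$
Summing gives $\sum_{i\le L}|x_i-x_*|\le C$, and therefore $\sum_{i\le L}|t_i-2|\le C$. Consequently,
$$1-b_L\asymp(1-2\mu)^{qL}.\tag{3.6}$$

Suppose also that $x_L\in S'$, where $S'\subset\operatorname{int}S$ is a sufficiently small fixed compact interval around $\xi$. Then $x_{L+l}$ is near $x_c$, so $x=x_{L+l+1}$ is small. Also $\delta=1-b_{L+l+1}\asymp1-b_L$.

At this point $t^q\asymp(x+\delta)^{-p}$. By (2.3), the next point $(\hat x,\hat b)$ satisfies
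$$\hat x\asymp\frac{x}{x^p+\delta},\qquad\hat b\asymp\frac1{1+\delta(x+\delta)^{-p}}.\tag{3.7}$$
Thus $\hat x\in X$ forces $x\asymp\delta$ and $\hat b\asymp\delta^{p-1}$. Since $q(p-1)=p$, we obtain
$$|\log\hat b-pL\log(1-2\mu)|\le C_0\quad\text{whenever }\hat x\in X.\tag{3.8}$$
If $x_L\in\partial S'$, then $x$ stays away from $0$ as $L\to\infty$. In that case (3.7) gives $\hat x>\max X$.

*Every value in $X$ is attained by $\hat x$.* Indeed, each arc crossing the strip has a subarc inside the strip whose image crosses it again. So there is a parameter interval on which $x_0,\dots,x_L\in S$ and $x_L$ traverses $S'$. On this interval $t_{L+l}-1$ changes sign, so $\hat x=0$ somewhere. At its endpoints $\hat x>\max X$.

**STEP 7: Closing the loop.**

*Estimates near the cycle.* For $x\in\operatorname{int}X$ and $\mu=\mu_*$, put
$$h(x)=\lim_{i\to\infty}\big[\log\partial_b(F^i)_2(x,0)-i\log\Lambda_{\mu_*}\big],$$
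where the subscript $2$ denotes the $b$-component. Convergence to $\bar x$ is geometric, so $h$ is continuous, and $h(\bar x)=0$.

Points near $\partial X$ spend arbitrarily many steps near the repelling fixed point, and the rest of their orbit contributes a bounded amount. By (a), $h\to-\infty$ at $\partial X$. Set $C_1=C_0+\log(\sigma_2/\sigma_1)+1$. Choose a compact interval $I\subset\operatorname{int}X$ containing $\bar x$, with $h\le-2C_1-3$ on $\partial I$.

Use local coordinates $(y,\sigma)$ defined by $(x,b)=\Phi_\mu(\sigma)+(y,0)$. Both axes are invariant, so
$$F(y,\sigma)=\big(y\,a_1(y,\sigma),\ \Lambda_\mu\sigma\,a_2(y,\sigma)\big),\qquad a_2=1+O(y).\tag{3.9}$$
At $\mu_*$ we have $a_1(0,0)=0$.

Let $\eta_1\in(0,1/2)$, to be chosen below. There are an interval $\mathcal M$ around $\mu_*$, an integer $i_0$ and a number $\sigma_0>0$ with the following property. If $\mu\in\mathcal M$, $x\in I$, $i\ge i_0$ and $0<b\Lambda_\mu^i\le\sigma_0$, then the coordinates of $F^i(x,b)$ satisfy
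$$|y|\le\eta_1^{\,i-i_0},\qquad|\log\sigma-\log b-i\log\Lambda_\mu-h(x)|\le1.\tag{3.10}$$
To see this, choose a box in which $|a_1|\le\eta_1$, so small that $\sum|\log a_2|\le1/4$ along every orbit segment in it. Choose $i_0$ so that, at $\mu_*$, the map $F^{i_0}$ sends $I\times\{0\}$ into its interior. Use continuity for the first $i_0$ steps and (3.9) for the remaining steps.

*A scalar return map.* Let $\mathcal D_\mu$ be the set of $s\in[\log\sigma_1,\log\sigma_2]$ for which the orbit of $\Gamma_\mu(e^s)$ satisfies
$$x_0,\dots,x_L\in S,\qquad x_L\in S',\qquad\hat x\in I.$$
This set is compact. By the behaviour of the edges of the strip and by Step 6, the only constraint that can hold on its boundary is $\hat x\in\partial I$.

By (b), choose $r_0$ strictly between two values of $r$ on $\mathcal M$. Put $N=\lfloor r_0L\rfloor$ and
$$\omega(\mu)=pL\log(1-2\mu)+N\log\Lambda_\mu-\log\sigma_1.$$
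As $L\to\infty$, $\omega$ tends to $+\infty$ at one point of $\mathcal M$ and to $-\infty$ at another. Restrict $\mu$ to a compact interval that $\omega$ maps onto $[-C_2,C_2]$, where $C_2=C_1+\max_Ih+2$.

On this interval, (3.8) bounds $\hat b\Lambda_\mu^N$. Hence there is $j_2$, independent of $L$, with $2\hat b\Lambda_\mu^{N-j_2}\le\sigma_0$. Put
$$\Psi=F^{N-j_2}\circ f^{j_1+L+l+2}.$$
For $s\in\mathcal D_\mu$, define $\chi(s)$ by declaring the $\sigma$-coordinate of $\Psi(\Phi_\mu(e^s))$ to be $\Lambda_\mu^{-j_2}e^{s+\chi(s)}$. By (3.8) and (3.10),
$$|\chi(s)-\omega(\mu)-h(\hat x)|\le C_1.\tag{3.11}$$

Let $\chi^*(\mu)=\max_{\mathcal D_\mu}\chi$. Since $\hat x$ attains $\bar x$, we have $\chi^*\ge\omega-C_1$. Therefore $\chi\le\chi^*-3$ wherever $\hat x\in\partial I$.

The function $\chi^*$ is upper semicontinuous by compactness. It is lower semicontinuous because all constraints are strict at a maximizer. By (3.11) and the choice of $C_2$, it takes every value in $[0,1]$.

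*Derivative bounds.* There is $C_3>0$, **independent of $\eta_1$**, such that the following hold for all large $L$ and all $s\in\mathcal D_\mu$, with $W=e^{C_3L}$:

* $|\chi''(s)|\le W$ and $\hat b\ge W^{-1}$.
* On the ball of radius $W^{-1}$ about $\Phi_\mu(e^s)$, the map $\Psi$ and all shorter iterates of $f$ are $W$-Lipschitz and take values in $\Delta'$.

Indeed, $\Psi$ consists of $O(L)$ steps of $f$. All but two take place in a fixed compact set on which (2.3) is analytic. At the two steps that produce $x_{L+l+1}$ and $\hat x$, Step 6 bounds $x$, $1-b$, $|1-t|$ and $|1-\mu t|$ below by $e^{-CL}$. So their first two derivatives are at most $e^{C'L}$ on balls of radius $e^{-C'L}$. Also $b$ and $1-b$ are at least $e^{-CL}$ along the whole orbit. The chain rule gives the bounds. Factors depending on $\eta_1$ but not on $L$ are absorbed by taking $L$ large.

The ratio $N/L$ is bounded below independently of $\eta_1$. We can therefore fix $\eta_1$ so that $\eta_1^N\le W^{-5}$ for all large $L$.

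*The trap.* Choose $\mu$ with $\chi^*(\mu)=W^{-2}$. Let $s^-$ be a maximizer, and let $s^+>s^-$ be the first point where $\chi=-W^{-2}$. Since $\chi\le-2$ on $\partial\mathcal D_\mu$, this point exists and $[s^-,s^+]\subset\mathcal D_\mu$.

On this interval $|\chi'|<1$. Otherwise, moving a distance $1/(2W)$ in the direction of increase would stay in $\mathcal D_\mu$ and raise $\chi$ by at least $1/(4W)>2W^{-2}$. This would exceed the maximum. Hence $s\mapsto s+\chi(s)$ is increasing and maps $[s^-,s^+]$ onto
$$[s^-+W^{-2},\ s^+-W^{-2}].\tag{3.12}$$

Put
$$U=\{(y,\sigma):|y|<W^{-4},\ s^-<\log\sigma<s^+\}.$$
For $s\in[s^-,s^+]$, (3.11) gives $h(\hat x)\ge-2C_1-1$. So $\hat x$ stays a fixed distance from $\partial I$.

The orbit of a point $(y,e^s)\in\overline U$ stays within $W^{-3}$ of the orbit of $(0,e^s)$ during the steps of $\Psi$. Its value of $\hat x$ therefore lies in $I$, and its value of $\hat b$ differs by a factor at most $2$. Thus (3.10) applies to it as well.

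Using (3.9) for the last $j_2$ returns, we see that its image under $F^{j_2}\circ\Psi$ satisfies
$$|y'|=O(W^{-5}),\qquad\log\sigma'=s+\chi(s)+O(W^{-3}).$$
By (3.12), this image lies in $U$ when $L$ is large. Hence $U$ is a trap, and Step 1 completes the proof. □

## 4. Applications

In this section $\theta,\mu,\eta,t^*$ and $U$ are as in Theorem 3.1.

### 4.1. Split equality problems in dimension three

Take $E_1=\ell_p^2$, $E_2=\mathbb R$, $E_3=\ell_p^3$, $T_1=T_2=0$, and
$$Ax=(x_1,\mu^{1/p}x_2,0),\qquad By=(0,0,-y/\kappa).$$

**Corollary 4.1.** *For large $\kappa$, under conditions (i)–(iii) of Theorem 3.1,*
$$\|z_n\|\ge\tfrac12\varphi_n(t^*\kappa^{-p})^{q-1}\|z_1\|\quad\text{for all }n.\tag{4.1}$$

**Proof.** Since $m_0$ is bounded below on $U$, the last coordinate of $z_1$ has modulus at least $\|z_1\|/2$ for large $\kappa$. Apply (3.1). □

Together with Lemma 2.2, this proves Theorem 1.1. It also covers the weights used in the numerical example of [6], after a shift of index. Let $\alpha_n=(n+n_0)^{-1/2}$ with $n_0$ large, and let $\theta_n=\theta<q/C_q$. Then $\varphi_n(u)\sim\alpha_n/u$, so on the cone $m(z_1)\in U$ the error has exact asymptotic order $\kappa^q\alpha_n^{q-1}\|z_1\|$.

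### 4.2. Random initial points

**Corollary 4.2.** *For every large $\kappa$ and every $\delta>0$, there is a finite diagonal matrix $G$ of condition number $\kappa$ with the following property. If $z_1$ is standard Gaussian, then with probability at least $1-\delta$, (4.1) holds for all sequences $(\theta_n)$ and $(\alpha_n)$ satisfying (ii) and (iii).*

**Proof.** Choose $m\in U$ with positive entries. Give the values $(\lambda_0,\lambda_1,\lambda_2)=(\kappa^{-p},\mu,1)$ the multiplicities $\lceil Rm_i/\lambda_i\rceil$. By the law of large numbers, $m(z_1)\to m$ in probability as $R\to\infty$. Now argue as in Corollary 4.1, using the whole block belonging to $\lambda_0$. □

### 4.3. The Polyak and Cauchy steps

Let $p=2$ and $\theta\in(0,2)\setminus\{1\}$. Let $H$ be any symmetric $3\times3$ matrix with eigenvalues $\lambda_i\in I_i$, and put $G=H^{1/2}$ and $\phi(z)=\frac12\langle Hz,z\rangle$. Define $m(z)$ in an orthonormal eigenbasis.

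**Corollary 4.3.** *After decreasing $\eta$ if necessary, the following holds. If $m(z_1)\in U$ and*
$$z_{n+1}=z_n-2\theta\frac{\phi(z_n)}{\|\nabla\phi(z_n)\|^2}\nabla\phi(z_n)+e_n,\qquad\|e_n\|\le\lambda_0\|z_n\|,$$
*then $\|z_n\|\ge\frac12\big(1-(t^*+2)\lambda_0\big)^{n-1}\|z_1\|$ for all $n$.*

**Proof.** We have $\|Ge_n\|\le2\sqrt\eta\,\|Gz_n\|$, so the induction in Step 1 still keeps $m(z_n)$ in $\mathcal C$. For small $\eta$, the component of $z_n$ belonging to $\lambda_0$ then has modulus at least $\|z_n\|/2$. In one step it loses at most a fraction $(t^*+2)\lambda_0$ of that modulus. □

The case $\theta=1/2$ is the Polyak step. In contrast with the worst-case orbit of [5], these orbits remain slow under arbitrary relative errors of size $\lambda_0$.

When $e_n=0$, the vectors $v_n=Gz_n$ satisfy
$$v_{n+1}=v_n-\theta\frac{\|v_n\|^2}{\langle Hv_n,v_n\rangle}Hv_n.$$
They are therefore the gradients of the relaxed Cauchy method for $\phi$, and its objective values are $\frac12\|z_n\|^2$. So for every fixed relaxation factor in $(0,1)$, that method also needs $\Omega(\lambda_0^{-1}\log(1/\varepsilon))$ steps, for small $\varepsilon$, on an open set of matrices and initial points.

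**Remark 4.4.** The lower bound concerns a nearly fixed position in the interval (1.2). For $p=2$ and $\alpha_n=0$, the steps $1,\ 1/\mu,\ \kappa^2$ have $\theta_n\le1$ and solve the problem of Section 4.1 exactly. The proof gives no numerical values for $\eta$ or $t^*$, and the trap may be very thin, so the result is consistent with the speed-ups seen in experiments. The single value $\theta=\theta_q$ is not covered. For $p=2$ it is the unrelaxed Cauchy step, analysed in [1].
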